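# Sharp Fast Convergence Rates for Offline Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax rate of model-based offline decision making under partial coverage, in the Markovian sequential setting of Mao and Zhang (2024). Given $N$ logged episodes of length $H$, losses in $[0,1]$ and a realizable class $\mathcal M$, pessimism competes with every covered policy $\pi$ up to
$$O\Big(\sigma_\pi\sqrt{\log|\mathcal M|/N}+\kappa\,C_\pi\log|\mathcal M|/N\Big).$$
Here $C_\pi$ is the concentrability coefficient and $\sigma_\pi^2$ is the efficient variance for evaluating $\pi$. The factor $\kappa$ is $1$ for independent transitions, $\sqrt H$ for trajectories of a Markov behaviour policy, and $H$ for arbitrary episodes. In the last two cases, $H$ can be replaced by the mixing time of the data. We prove matching lower bounds with no logarithmic gap. They show that the $\log H$ dependence stated by Mao and Zhang cannot hold, and they answer a question of Wang et al. (2024) on horizon-free guarantees. We also identify a coefficient that gives the optimal zero-loss rate without any coverage assumption.

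## 1 Introduction

In *offline decision making*, a learner chooses a policy using episodes that were logged by someone else. Under *partial coverage*, the data are only assumed to cover one comparator $\pi$, with density ratio at most $C_\pi$. The usual guarantee for a realizable model class $\mathcal M$ decays as $N^{-1/2}$ (Uehara and Sun, 2021; Bhardwaj et al., 2023). Mao and Zhang (2024) proposed the algorithm Empirical Decision with Divergence (EDD). For trajectory losses in $[0,B]$, their main result (Theorem 2 there) states that, with probability $1-\delta$,
$$\mathcal L(M^\star,\hat p)\le 3\mathcal L(M^\star,\pi)+\frac{1200BC_\pi\log(2H)}{N}\log\frac{3H|\mathcal M|}{\delta}.\tag{1}$$

Because of the factor 3, this bound gives convergence only when the comparator has zero loss. Wang et al. (2024) obtain leading constant one, at the price of a term that multiplies a coverage coefficient by the full variance of the loss. This leads to a first question.

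> *Can the $N^{-1/2}$ term be reduced to the variance of evaluating the comparator efficiently?*

The $1/N$ term raises a different issue. Inequality (1) allows any dependence among the $H$ transitions of an episode, yet it is almost free of $H$. The horizon-free bound of Wang et al. measures coverage on the realized sample. They leave open the case of a fixed behaviour policy with a population coverage coefficient.

> *How does the optimal $1/N$ term depend on the horizon when the data are trajectories?*

We answer both questions.

1. **Upper bounds.**
   - (Theorem 1) Without any coverage assumption, the loss is controlled by an *Offline Hitting Coefficient* (OHC).
   - (Theorem 2) Under partial coverage, the leading constant is one and the $N^{-1/2}$ term is the efficient one. The $1/N$ term carries a factor $\sqrt\tau$ for Markov behaviour policies and $\tau$ in general, where $\tau\le H$ is the mixing time of an episode.
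2. **Lower bounds.**
   - (Theorem 3) Both rates are minimax optimal up to absolute constants. In particular, (1) is false as stated, even for two deterministic models.
   - (Theorem 4) For zero-loss comparators, the dependence on the OHC is optimal for every form that the coefficient can take.

**Table 1.** Bounds on the excess loss over $\pi$. Here $L=\mathcal L(M^\star,\pi)$, $\mathrm{Var}_\pi$ is the variance of the loss under $\pi$, and $\epsilon=\log(|\mathcal M|/\delta)/N$. Constants are omitted, as are powers of $\log H$ in the first two rows. We always have $\sigma_\pi^2\le C_\pi\mathrm{Var}_\pi\le C_\pi BL$.

| Result | Data | Bound | Comment |
|---|---|---|---|
| Mao and Zhang, as stated | i.i.d. episodes | $L+BC_\pi\epsilon$ | refuted in Section 6.3 |
| Their proof, repaired | i.i.d. episodes | $L+HBC_\pi\epsilon$ | |
| Wang et al. | coverage $C_{\mathcal D}$ on the sample | $\sqrt{C_{\mathcal D}\mathrm{Var}_\pi\,\epsilon}+BC_{\mathcal D}\epsilon$ | $C_{\mathcal D}$ is random |
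| Theorem 1 | no coverage assumed | $\sqrt{\mathrm{Var}_\pi\,\mathsf{OHC}_\pi(\epsilon)}+B\,\mathsf{OHC}_\pi(\epsilon)$ | optimal for $L=0$ |
| Theorem 2 | independent transitions | $\sigma_\pi\sqrt\epsilon+BC_\pi\epsilon$ | minimax |
| Theorem 2 | Markov behaviour policy | $\sigma_\pi\sqrt\epsilon+\sqrt H\,BC_\pi\epsilon$ | minimax |
| Theorem 2 | i.i.d. episodes | $\sigma_\pi\sqrt\epsilon+HBC_\pi\epsilon$ | minimax |

### 1.1 Organization of This Paper

Sections 2 and 3 fix the notation and the framework. Section 4 presents the algorithms and their instance-dependent guarantee. Section 5 gives the fast rates, Section 6 gives the lower bounds, and Section 7 concludes. The appendices contain the proofs.

### 1.2 Related Works

**Model-Based Offline Decision Making.** The algorithms we study are not new. EDD is due to Mao and Zhang (2024), and its constrained form is the likelihood-ratio version of the pessimistic algorithm of Uehara and Sun (2021). The closest analysis is that of Wang et al. (2024). Our contribution is the sharp analysis under population coverage, together with the lower bounds.

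**Instance-Dependent Bounds.** For Markov policies and additive losses, $\sigma_\pi^2$ is the efficiency bound for off-policy evaluation with a known initial distribution (Jiang and Li, 2016; Kallus and Uehara, 2020). Yin and Wang (2021) prove related bounds for tabular policy learning.

**The Horizon in Sequential Problems.** Ren et al. (2021) give nearly horizon-free tabular bounds, and Foster et al. (2024a) study the horizon in imitation learning. Xi and Xie (2026) determine its role for value-based learning from independent transitions.

The closest precursor of our key lemma is the change of trajectory measure lemma of Jia et al. (2025). It also exploits the Markov property of the behaviour policy and separates good states from bad ones. It transfers second moments of additive functionals at cost $H^3C_\pi$. We transfer hitting probabilities at the optimal cost $\sqrt H\,C_\pi$. Our square root has the same origin as the classical bound on the variation of a bounded martingale (Mertens and Zamir, 1977).

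**Works Related to DEC.** Mao and Zhang (2024) and Liu et al. (2026) define offline analogues of the decision-estimation coefficient (DEC) of Foster et al. (2021). Those coefficients depend on the function class. The OHC depends only on the real dynamics, the data and the comparator.

## 2 Preliminaries on Divergences

We take all spaces to be countable for ease of notation. No bound depends on their size. For distributions $P$ and $Q$, let $\mathsf{TV}=\frac12\sum|P-Q|$ and
$$\mathsf H^2(P,Q)=\sum\big(\sqrt P-\sqrt Q\big)^2,\qquad \mathsf{Tri}(P,Q)=\sum\frac{(P-Q)^2}{P+Q}=2-4\sum\frac{PQ}{P+Q}.$$
We use the following standard facts:

- $\mathsf{TV}^2\le\mathsf H^2\le\mathsf{Tri}$;
- $\mathsf H^2$ is subadditive over product measures;
- $|\sqrt{P(F)}-\sqrt{Q(F)}|\le\mathsf H(P,Q)$ for every event $F$.

We also use a known change of measure inequality (cf. Foster et al., 2021; Wang et al., 2024). For $f$ with values in $[0,B]$,
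$$|\mathbb E_Qf-\mathbb E_Pf|\le 2\,\mathsf H(P,Q)\sqrt{\mathrm{Var}_P f}+B\,\mathsf H^2(P,Q).\tag{2}$$
To prove it, centre $f$ under $P$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, and apply Cauchy–Schwarz.

## 3 Framework: Markovian Sequential Problems with Offline Feedback

Write $x_h=(s_h,a_h)$ for the state-action pair at step $h\in[H]$. A *model* $M$ is a sequence of transition kernels $P_h^M(\cdot\mid x)$. The learner knows a finite class $\mathcal M$ containing the real model $M^\star$, whose kernels are $P_h^\star$. The law of $s_1$ is known. An unknown initial law that is sampled in the data can be handled by adding a dummy first step.

Policies $\pi\in\Pi$ may depend on the whole history. The loss $\ell(x_{1:H},s_{H+1},\pi)\in[0,B]$ is any known function of the trajectory and the policy. Its expectation when $\pi$ is run in $M$ is $\mathcal L(M,\pi)$, extended linearly to $p\in\Delta(\Pi)$. Under $M^\star$ and $\pi$, we write $\mathbb E^\pi$ for expectation, $d_h^\pi$ for the law of $x_h$, and $\mathrm{Var}_\pi$ for the variance of $\ell$.

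**Assumption 1 (I.I.D. Episodes).** The dataset consists of $N$ i.i.d. episodes $(x_h,y_h)_{h\in[H]}$. Given $x_h$ and the earlier part of the episode, $y_h\sim P_h^\star(\cdot\mid x_h)$.

This is the data model of Mao and Zhang, and it is in force throughout. We call the rule that draws $x_h$ from the earlier part of the episode the *logger*. It is arbitrary and need not be known. We write $\mathbb E^{\mathcal D}$ for expectation over one logged episode and $d_h$ for the law of its $x_h$. The coverage coefficient is
$$C_\pi=\max_{h}\|d_h^\pi/d_h\|_\infty\ge1.$$

**Definition 1 (Markov Loggers and Memory).** The logger is *Markov* if an episode is a trajectory of a Markov policy $\mu$, so that $s_{h+1}=y_h$ and $a_h\sim\mu_h(\cdot\mid s_h)$. The *memory* of a logger is the least integer $\tau\ge1$ such that, for all $h\le H-\tau$, almost surely,
$$\mathsf{TV}\big(\mathrm{Law}(x_{h+\tau:H}\mid x_{1:h}),\ \mathrm{Law}(x_{h+\tau:H})\big)\le1/4.$$
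We set $\kappa=\sqrt\tau$ for a Markov logger and $\kappa=\tau$ otherwise.

The memory is a uniform mixing time. It imposes no assumption, since $\tau\le H$ always holds. Independent pairs $x_1,\dots,x_H$ have $\tau=1$.

## 4 Algorithms: EDD and Its Constrained Form

Let $\Lambda(M)=\sum_{n,h}\log P_h^M(y_{h,n}\mid x_{h,n})$ be the log-likelihood of the transitions, and let $\iota=\log(|\mathcal M|/\delta)$. For $\lambda>0$, define
$$\hat p_\lambda\in\operatorname*{argmin}_{p\in\Delta(\Pi)}\max_{M\in\mathcal M}\big[\mathcal L(M,p)+\lambda\Lambda(M)\big],\qquad \hat p_{\mathrm c}\in\operatorname*{argmin}_{p\in\Delta(\Pi)}\max_{M\in\widehat{\mathcal M}}\mathcal L(M,p),$$
where $\widehat{\mathcal M}=\{M\in\mathcal M:\Lambda(M)\ge\max_{M'}\Lambda(M')-4\iota\}$. The first rule is EDD. The second has no parameter other than $\delta$. If a minimum is not attained, an approximate minimizer adds only its optimization error.

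In Mao and Zhang's formulation, each model also specifies a logger, whose log-probabilities are included in $\Lambda$. Our results hold for that version too; see Lemma 2.

### 4.1 Instance-Dependent Guarantee

A *marking* is a sequence $g=(g_h)_{h\in[H]}$ of $[0,1]$-valued functions of state-action pairs. We think of step $h$ as marked with probability $g_h(x_h)$, using independent coins. The probabilities of meeting a mark are
$$\mathrm{hit}_\pi(g)=1-\mathbb E^\pi\prod_h\big(1-g_h(x_h)\big),\qquad \mathrm{hit}_{\mathcal D}(g)=1-\mathbb E^{\mathcal D}\prod_h\big(1-g_h(x_h)\big).$$
We identify a sequence of sets $A=(A_h)$ with its indicators.

**Definition 2.** The *Offline Hitting Coefficient* of $\pi$ is
$$\mathsf{OHC}_\pi(\epsilon)=\sup_\nu\big\{\mathbb E_{g\sim\nu}\,\mathrm{hit}_\pi(g):\ \mathbb E_{g\sim\nu}\,\mathrm{hit}_{\mathcal D}(g)\le\epsilon\big\},$$
where $\nu$ ranges over finitely supported distributions on markings.

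The OHC measures how often $\pi$ can enter a region that only an $\epsilon$ fraction of logged episodes enter. Mixing $\nu$ with the zero marking shows that
$$\mathsf{OHC}_\pi(c\epsilon)\le c\,\mathsf{OHC}_\pi(\epsilon)\quad\text{for }c\ge1.\tag{3}$$

**Theorem 1.** With probability at least $1-\delta$, for all $\pi\in\Pi$,
$$\mathcal L(M^\star,\hat p_{\mathrm c})\le\mathcal L(M^\star,\pi)+14\sqrt{\mathrm{Var}_\pi\cdot\mathsf{OHC}_\pi(\iota/N)}+48B\,\mathsf{OHC}_\pi(\iota/N).$$

The proof is in Appendix B.

## 5 Sharp Convergence Rates under Partial Coverage

This section states the main result. Its proofs are in Appendix C.

**Definition 3 (Efficient Variance).** For $\pi$ with $C_\pi<\infty$, let $\bar v_h(x)$ be the variance of $\mathbb E^\pi[\ell\mid x_h=x,\ s_{h+1}=y]$ over $y\sim P_h^\star(\cdot\mid x)$. Define
$$\sigma_\pi^2=\sum_{h}\sum_{x:\,d_h^\pi(x)>0}\frac{d_h^\pi(x)^2}{d_h(x)}\,\bar v_h(x).$$

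Appendix C.2 shows that
$$\sigma_\pi^2\le C_\pi\mathrm{Var}_\pi\le BC_\pi\mathcal L(M^\star,\pi).\tag{4}$$
The first inequality can be very loose. For example, $\sigma_\pi=0$ whenever the real transitions are deterministic, however random the initial state and the policy are.

**Theorem 2.** With probability at least $1-\delta$, the following hold for every $\pi\in\Pi$ with $C_\pi<\infty$.

(a) The constrained rule satisfies
$$\mathcal L(M^\star,\hat p_{\mathrm c})-\mathcal L(M^\star,\pi)\le15\,\sigma_\pi\sqrt{\frac{\iota}{N}}+3232\,\frac{\kappa BC_\pi\,\iota}{N}.$$

(b) For every $\lambda\ge808\,\kappa BC_\pi/N$, EDD satisfies
$$\mathcal L(M^\star,\hat p_\lambda)-\mathcal L(M^\star,\pi)\le\frac{14\sigma_\pi^2}{\lambda N}+4\lambda\iota.$$

(c) For a maximizer $\widehat M$ of $\Lambda$, the evaluation error $|\mathcal L(\widehat M,\pi)-\mathcal L(M^\star,\pi)|$ obeys the bound in (a).

Parts (a) and (c) need no knowledge of $C_\pi$, $\sigma_\pi$, the memory, or whether the logger is Markov.

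**Remark 1 (Comparison with (1)).** By (4), the smallest $\lambda$ allowed in (b) gives
$$\mathcal L(M^\star,\hat p_\lambda)\le1.02\,\mathcal L(M^\star,\pi)+3232\,\kappa BC_\pi\iota/N.$$
If the logged pairs $x_1,\dots,x_H$ are independent, 808 can be replaced by 102. The bound becomes $1.14\,\mathcal L(M^\star,\pi)+408BC_\pi\iota/N$, which is smaller than (1) for every $H$.

The factor $\kappa$ appears because coverage counts *visits*, while the likelihood only guarantees that few *episodes* meet a model's errors. A logger may pack many visits into a few episodes. The following lemma bounds the effect of this packing and is the main step of the proof.

**Lemma 1 (Splitting).** Let $g$ be a marking with $\alpha=\mathrm{hit}_{\mathcal D}(g)\le1/4$. There are sets $A=(A_h)$ such that

(i) $\sum_h\mathbb E^{\mathcal D}\big[g_h(x_h)\mathbf 1\{x_h\notin A_h\}\big]\le7\alpha$;

(ii) $\mathrm{hit}_\pi(A)\le82\,\kappa C_\pi\alpha$ for every $\pi$ with $C_\pi<\infty$.

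Outside $A$, the errors add up as they would for independent transitions. The set $A$ is charged only through the probability of entering it. This is why $\kappa$ does not enter the $N^{-1/2}$ term.

## 6 Matching Lower Bounds

The proofs for this section are in Appendix D.

### 6.1 Minimax Rates under Partial Coverage

Fix integers $1\le\tau\le H$, $m\ge2$ and $N\ge1$, and reals $C\ge2$ and $L\in[0,B]$. Call a problem *admissible* if $|\mathcal M|\le m$ and each $M\in\mathcal M$, taken as the real model, comes with

- a logger of memory at most $\tau$, and
- a policy $\pi_M\in\Pi$ with $C_{\pi_M}\le C$ and $\mathcal L(M,\pi_M)\le L$.

Define
$$\mathfrak R=\sup_{\text{admissible problems}}\ \inf_{\mathfrak A}\ \max_{M\in\mathcal M}\ \mathbb E_{\mathcal D\sim M}\big[\mathcal L(M,\mathfrak A(\mathcal D))-\mathcal L(M,\pi_M)\big].$$
The algorithm $\mathfrak A$ knows everything except which model is real. Let $\mathfrak R_{\mathrm{Markov}}$ be the same quantity when all loggers must be Markov.

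**Theorem 3.** Up to absolute constants,
$$\mathfrak R_{\mathrm{Markov}}\asymp\min\Big\{B,\ \sqrt{\frac{BLC\log m}{N}}+\frac{\sqrt\tau\,BC\log m}{N}\Big\},$$
$$\mathfrak R\asymp\min\Big\{B,\ \sqrt{\frac{BLC\log m}{N}}+\frac{\tau BC\log m}{N}\Big\}.$$

Both memory factors are attained on a cycle with deterministic, time-homogeneous transitions and additive costs. The comparator walks forward and sees about $\tau$ sites per episode. A random walk covers it with $C=2$ but sees only about $\sqrt\tau$ sites. A mixture of two deterministic policies has the same marginals as the random walk and sees only two sites.

### 6.2 Lower Bounds via OHC

**Theorem 4.** Take any real model, logger and policy $\bar\pi$, and put $\Psi=\mathsf{OHC}_{\bar\pi}$. For all integers $k,N\ge1$, there is a problem with $2^k$ models such that

(i) every model has a zero-loss policy whose OHC is at most $2\Psi$ everywhere;

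(ii) every algorithm has expected loss at least $\frac B{10}\Psi(k/N)$ under some model.

On this problem, Theorem 1 gives loss $O(B\Psi(k/N))$ for any fixed $\delta$. The two bounds involve the same coefficient and the same $\log|\mathcal M|$.

### 6.3 Comparing with Earlier Upper Bounds

Take $m=C=2$, $L=0$ and $\tau=H$. Inequality (13) below gives two models with Markov loggers on which every algorithm has worst-case expected loss at least $B/8$ whenever $N\le\sqrt{H-1}/16$. This instance meets the assumptions of (1). With $\delta=1/16$, (1) would bound the expected loss by $B/16+O(B\log^2H/N)$. For $N=\lfloor\sqrt{H-1}/16\rfloor$ and large $H$, this is a contradiction.

The gap in the proof of (1) occurs where $H$ per-step concentration inequalities are added and only one of their deviation terms is kept. Keeping all of them gives the second row of Table 1.

The same instance answers the question of Wang et al. (2024). For trajectories of a fixed behaviour policy, no horizon-free bound holds in terms of $C_\pi$ or any smaller coefficient. By Theorem 2, the $N^{-1/2}$ term is nevertheless horizon-free.

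## 7 Conclusion

We have determined the minimax rate for Markovian sequential problems under partial coverage. Dependence within episodes leaves the $N^{-1/2}$ term unchanged. It multiplies the $1/N$ term by the memory of the logger, or by its square root when the logger is Markov. Our analysis assumes a finite realizable class and does not address computation. Relaxing these restrictions, and finding the horizon factor under partial observability, are natural next steps.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang, C.-A. Cheng (2023). Adversarial model for offline reinforcement learning. NeurIPS.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. Foster, A. Block, D. Misra (2024a). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
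- D. Foster, Y. Han, J. Qian, A. Rakhlin (2024b). Online estimation via offline estimation: An information-theoretic framework. NeurIPS.
- A. Garsia (1973). *Martingale Inequalities.* Benjamin.
- J. Jacod, A. Shiryaev (2003). *Limit Theorems for Stochastic Processes.* Springer.
- T. S. Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM.
- Z. Jia, A. Rakhlin, T. Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.
- N. Jiang, L. Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. ICML.
- N. Kallus, M. Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR.
- H. Liu, B. Snyder, C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
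- C. Mao, Q. Zhang (2024). A fast convergence theory for offline decision making. arXiv preprint.
- J.-F. Mertens, S. Zamir (1977). The maximal variation of a bounded martingale. Israel Journal of Mathematics.
- T. Ren, J. Li, B. Dai, S. Du, S. Sanghavi (2021). Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.
- M. Uehara, W. Sun (2021). Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226.
- Z. Wang, D. Zhou, J. Lui, W. Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- S. Xi, T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- M. Yin, Y.-X. Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. NeurIPS.
- T. Zhang (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics.

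## A Useful Results on Likelihood Ratios

For any model $M$, not necessarily in $\mathcal M$, define the marking
$$g_h^M(x)=\tfrac12\mathsf H^2\big(P_h^\star(\cdot\mid x),P_h^M(\cdot\mid x)\big)=1-\sum_y\sqrt{P_h^\star(y\mid x)P_h^M(y\mid x)},$$
and put $\alpha_M=\mathrm{hit}_{\mathcal D}(g^M)$. When $M$ is fixed, $g_h$ abbreviates $g_h^M(x_h)$.

The first lemma is a variant of the usual exponential moment argument (Zhang, 2006; Agarwal et al., 2020).

**Lemma 2.** With probability at least $1-\delta$, every $M\in\mathcal M$ satisfies
$$\Lambda(M)-\Lambda(M^\star)\le4\iota-2N\alpha_M.$$

*Proof.* In one logged episode, let $r_h=\sqrt{P_h^M(y_h\mid x_h)/P_h^\star(y_h\mid x_h)}$. Its mean given $x_h$ and the past is $1-g_h$. Write $r_h=(1-g_h)\tilde r_h$, taking $\tilde r_h=1$ when $g_h=1$. Then $\mathbb E^{\mathcal D}\prod_h\tilde r_h=1$, and Cauchy–Schwarz gives
$$\mathbb E^{\mathcal D}\prod_hr_h^{1/2}\le\Big(\mathbb E^{\mathcal D}\prod_h(1-g_h)\Big)^{1/2}\le e^{-\alpha_M/2}.$$
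Episodes are independent, so $\mathbb E\exp\big((\Lambda(M)-\Lambda(M^\star))/4\big)\le e^{-N\alpha_M/2}$. Markov's inequality and a union bound prove the claim.

Suppose that $\Lambda$ also contains logger probabilities. The square root of each additional likelihood ratio has conditional mean at most one. Multiplying $\prod_h\tilde r_h$ by these factors keeps its mean at most one, and the same proof applies. ∎

Now fix $\pi$ and $M$. Let $P$ and $Q$ be the trajectory laws of $\pi$ in $M^\star$ and in $M$. Let $\mathcal F_h$ be generated by $(x_{1:h},s_{h+1})$ and $\mathcal G_h$ by $x_{1:h}$. Let $Z_h\in[0,\infty]$ be the ratio of the $Q$-probability to the $P$-probability of $(x_{1:h},s_{h+1})$. Policy factors cancel in this ratio, and $Z_0=1$. Put $G=\mathbb E_P\sum_hg_h$.

**Lemma 3.** $\mathsf{Tri}(P,Q)\le\min\{8G,\ 12\,\mathrm{hit}_\pi(g^M)\}$.

The first bound is known up to its constant (Jayram, 2009; Foster et al., 2024b). The second is in the spirit of Hellinger process estimates (Jacod and Shiryaev, 2003).

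*Proof.* With $\chi(z)=z/(1+z)$, we have $\mathsf{Tri}(P,Q)=2-4\mathbb E_P\chi(Z_H)$. Let $p$ and $q$ be the two next-state laws at $x_h$, and let $z=Z_{h-1}$. By Cauchy–Schwarz,
$$\mathbb E_P[\chi(Z_h)\mid\mathcal G_h]=\sum\frac{zpq}{p+zq}\ge\frac{z\big(\sum\sqrt{pq}\big)^2}{1+z}=\chi(Z_{h-1})(1-g_h)^2.$$
The right side is at least $\chi(Z_{h-1})-2g_h$. Summing gives $\mathbb E_P\chi(Z_H)\ge\frac12-2G$, which is the first bound.

For the second, $R_h=\prod_{t\le h}(1-g_t)$ is $\mathcal G_h$-measurable. Hence
$$\mathbb E_P[R_h\chi(Z_h)\mid\mathcal G_h]\ge R_{h-1}\chi(Z_{h-1})(1-g_h)^3\ge R_{h-1}\chi(Z_{h-1})-3(R_{h-1}-R_h).$$
Summing gives $\mathbb E_P\chi(Z_H)\ge\mathbb E_P[R_H\chi(Z_H)]\ge\frac12-3\,\mathrm{hit}_\pi(g^M)$. ∎

## B Missing Proofs in Section 4

*Proof of Theorem 1.* On the event of Lemma 2, $M^\star\in\widehat{\mathcal M}$. Also, every $M\in\widehat{\mathcal M}$ has $\Lambda(M)\ge\Lambda(M^\star)-4\iota$. Therefore, for every $\pi$,
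$$\max_{M\in\widehat{\mathcal M}}\alpha_M\le\frac{4\iota}N,\qquad \mathcal L(M^\star,\hat p_{\mathrm c})\le\max_{M\in\widehat{\mathcal M}}\mathcal L(M,\hat p_{\mathrm c})\le\max_{M\in\widehat{\mathcal M}}\mathcal L(M,\pi).\tag{5}$$
For $M\in\widehat{\mathcal M}$, Lemma 3 and (3) give
$$\mathsf H^2(P,Q)\le12\,\mathsf{OHC}_\pi(4\iota/N)\le48\,\mathsf{OHC}_\pi(\iota/N).$$
Apply (2) with $f=\ell$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Lemma 1

Unless stated otherwise, probabilities refer to one logged episode and its marks.

**Step 1: marked windows.** For $j=2-\tau,\dots,H$, let $I_j=[j,j+\tau-1]\cap[H]$, and let $E_j$ be the event that a step in $I_j$ is marked. Every step lies in exactly $\tau$ windows. We claim that
$$\sum_j\mathbb P(E_j)\le4\tau\alpha.\tag{6}$$
By Definition 1, almost surely,
$$\mathbb P\big(\text{a step in }[h+\tau,H]\text{ is marked}\ \big|\ x_{1:h},\text{ marks up to }h\big)\le\alpha+\tfrac14\le\tfrac12.\tag{7}$$
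Let $T_1$ be the first marked step, and let $T_{i+1}$ be the first marked step at or after $T_i+\tau$. By (7), $\mathbb P(T_i<\infty)\le2^{1-i}\alpha$. So the expected number of finite $T_i$ is at most $2\alpha$. Every marked step lies in some interval $[T_i,T_i+\tau-1]$, and each such interval meets fewer than $2\tau$ windows. This proves (6).

**Step 2: arbitrary loggers.** Put $\tilde g_h=\min\{g_h,1/\tau\}$ and $A_h=\{g_h>1/\tau\}$. Since $u_j=\sum_{h\in I_j}\tilde g_h(x_h)\le1$,
$$\mathbb P(E_j\mid x_{1:H})\ge1-e^{-u_j}\ge\tfrac47u_j.$$
Taking expectations, summing over $j$ and using (6) gives $\sum_h\mathbb E\tilde g_h(x_h)\le7\alpha$. This proves (i). It also gives (ii), because
$$\mathrm{hit}_\pi(A)\le C_\pi\sum_hd_h(A_h)\le7\tau C_\pi\alpha.$$

**Step 3: Markov loggers, part (i).** Set $\bar U_{H+1}=0$ and define
$$U_h=g_h+(1-g_h)P_h^\star\bar U_{h+1},\qquad \bar U_h(s)=\sum_a\mu_h(a\mid s)U_h(s,a),$$
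where $P_h^\star f(x)=\sum_yP_h^\star(y\mid x)f(y)$. Thus $U_h(x)$ is the probability that the logger meets a mark at step $h$ or later, starting from $x_h=x$. In particular, $\mathbb E\bar U_1(s_1)=\alpha$.

Take $A_h=\{U_h\ge3/4\}$. Since $P_h^\star\bar U_{h+1}\le U_h$,
$$U_h-P_h^\star\bar U_{h+1}=g_h(1-P_h^\star\bar U_{h+1})\ge\tfrac14g_h\mathbf 1_{A_h^c}.$$
The expectations of the left side telescope to $\alpha$. This proves (i).

**Step 4: Markov loggers, part (ii).** Let $W_{2h-1}=\bar U_h(s_h)$ and $W_{2h}=U_h(x_h)$. Put $\partial_t=W_{t+1}-W_t$ and $J_t=(W_t-\frac12)_+$. A trajectory that enters $A$ has $J_t\ge1/4$ for some $t$. So every trajectory satisfies
$$\tfrac1{16}\mathbf 1\{\text{it enters }A\}\le J_1^2+\sum_{t<2H}(J_{t+1}^2-J_t^2)_+.$$
Each term on the right is a nonnegative function of a single transition $(x_h,s_{h+1})$. Its expectation under $\pi$ is therefore at most $C_\pi$ times its expectation under the logger. Using $J_1^2\le W_1/4$ and $J_{t+1}\le J_t+(\partial_t)_+$, we obtain
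$$\mathrm{hit}_\pi(A)\le16C_\pi\Big(\frac\alpha4+\sum_t\mathbb E\partial_t^2+2\sum_t\mathbb E[J_t(\partial_t)_+]\Big).\tag{8}$$

Under the logger, $(W_t)$ is a $[0,1]$-valued supermartingale with $\mathbb EW_1=\alpha$. Expanding $(1-W_{t+1})^2$ gives $\mathbb E\partial_t^2\le\mathbb E(1-W_{t+1})^2-\mathbb E(1-W_t)^2$. Hence
$$\sum_t\mathbb E\partial_t^2\le1-\mathbb E(1-W_1)^2\le2\alpha.$$

By (7), $U_h(x_h)\le\mathbb P(E_h\mid x_h)+\frac12$, so $\mathbb EJ_{2h}\le\mathbb P(E_h)$. Jensen's inequality gives $\mathbb EJ_{2h-1}\le\mathbb EJ_{2h}$. Since $J_t\le\frac12$, (6) yields
$$\sum_t\mathbb EJ_t^2\le4\tau\alpha.$$

Finally, $2(\partial_t)_+=|\partial_t|+\partial_t$ and $\mathbb E[J_t\partial_t]\le0$. By Cauchy–Schwarz,
$$2\sum_t\mathbb E[J_t(\partial_t)_+]\le\sum_t\mathbb E[J_t|\partial_t|]\le\sqrt{4\tau\alpha\cdot2\alpha}.$$
Substituting in (8) gives $\mathrm{hit}_\pi(A)\le16\big(\frac94+\sqrt{8\tau}\big)C_\pi\alpha\le82\sqrt\tau\,C_\pi\alpha$. ∎

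### C.2 A Second-Order Simulation Lemma

We keep the notation of Lemma 3. Let $V_h(x_{1:h},s_{h+1})\in[0,B]$ be the expected loss when this history is continued by $\pi$ in $M^\star$. It is defined for all histories, including those of $P$-probability zero, and $V_H=\ell$. Put $v_h=\mathrm{Var}_P(V_h\mid\mathcal G_h)$. Orthogonality of martingale increments gives
$$\mathbb E_P\sum_hv_h\le\mathrm{Var}_\pi,\qquad\mathbb E_P\Big[\sum_{h>t}v_h\,\Big|\,\mathcal F_t\Big]\le\mathrm{Var}_P(\ell\mid\mathcal F_t)\le\frac{B^2}4.\tag{9}$$

Let $\bar V_h(x,y)=\mathbb E_P[V_h(x_{1:h},y)\mid x_h=x]$. Given $x_h$, the state $s_{h+1}$ is independent of the past. So $\bar v_h(x)$ is the variance of $\bar V_h(x,\cdot)$ under $P_h^\star(\cdot\mid x)$. By convexity, $\bar v_h(x)\le\mathbb E_P[v_h\mid x_h=x]$. Together with (9) and $\ell^2\le B\ell$, this proves (4).

**Lemma 4.** For any model $M$, let $S=\sum_h\mathbb E^{\mathcal D}g_h^M(x_h)$. Then
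$$\mathcal L(M,\pi)-\mathcal L(M^\star,\pi)\le\sigma_\pi\sqrt{8S}+76BC_\pi S.$$

*Proof.* Note that $G\le C_\pi S$. Define
$$\beta_h=\sum_y(P_h^M-P_h^\star)(y\mid x_h)\,V_h(x_{1:h},y).$$
By (2), $|\beta_h|\le\sqrt{8g_hv_h}+2Bg_h$.

Let $T=\min\{h:Z_h\ge2\}$, with $T=\infty$ if there is no such $h$, and let $F=\{T\le H\}$. We have $\ell\le V_{T\wedge H}+B\mathbf 1_F$ and $\mathbb E_Q[V_h-V_{h-1}\mid\mathcal F_{h-1}]=\mathbb E_Q[\beta_h\mid\mathcal F_{h-1}]$. Since $Z_{h-1}<\infty$ on $\{T\ge h\}$, telescoping and changing measure give
$$\mathcal L(M,\pi)-\mathcal L(M^\star,\pi)\le\underbrace{\sum_h\mathbb E_P\beta_h}_{(\mathrm I)}+\underbrace{\sum_h\mathbb E_P\big[(Z_{h-1}\mathbf 1\{T\ge h\}-1)\beta_h\big]}_{(\mathrm{II})}+\underbrace{BQ(F)}_{(\mathrm{III})}.$$

*Term (I).* Condition on $x_h=x$ and apply (2) to $\bar V_h(x,\cdot)$. Cauchy–Schwarz then gives
$$(\mathrm I)\le\sum_{h,x}d_h^\pi(x)\sqrt{8g_h^M(x)\bar v_h(x)}+2BG\le\sigma_\pi\sqrt{8S}+2BG.$$

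*Term (II).* Let $\xi_h=(Z_h-1)/(Z_h+1)$, with $\xi_h=1$ if $Z_h=\infty$. Under $(P+Q)/2$, this is a martingale with $\xi_0=0$ and $\mathbb E\xi_H^2=\mathsf{Tri}(P,Q)/2$. Put $Y_h=\min\{1,\ 3\max_{t\le h}|\xi_t|\}$. The measure $P$ is at most twice the mixture, so Doob's inequality and Lemma 3 give
$$\mathbb E_PY_H^2\le36\,\mathsf{Tri}(P,Q)\le288G.$$

We have $|Z_{h-1}\mathbf 1\{T\ge h\}-1|\le Y_{h-1}$. Indeed, if $T\ge h$ then $Z_{h-1}<2$, so $|Z_{h-1}-1|\le\min\{1,3|\xi_{h-1}|\}$. If $T<h$ then $\xi_T\ge1/3$, so $Y_{h-1}=1$.

The process $Y$ is adapted and nondecreasing, with $Y_0=0$. We sum by parts, as in the theory of BMO martingales (Garsia, 1973), and use (9):
$$\mathbb E_P\sum_hY_{h-1}^2v_h=\mathbb E_P\sum_{t\ge1}(Y_t^2-Y_{t-1}^2)\sum_{h>t}v_h\le\frac{B^2}4\mathbb E_PY_H^2\le72B^2G.$$
By Cauchy–Schwarz, $(\mathrm{II})\le\sqrt{8G}\sqrt{72B^2G}+2BG=26BG$.

*Term (III).* The definition of $T$ gives $Q(F)\ge2P(F)$. By Cauchy–Schwarz,
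$$\mathsf{Tri}(P,Q)\ge\frac{(Q(F)-P(F))^2}{Q(F)+P(F)}\ge\frac{Q(F)}6.$$
Lemma 3 now gives $(\mathrm{III})\le48BG$. Adding the three bounds proves the lemma. ∎

### C.3 Proof of Theorem 2

We first show that every model $M$ and every $\pi$ with $C_\pi<\infty$ satisfy
$$|\mathcal L(M,\pi)-\mathcal L(M^\star,\pi)|\le\sigma_\pi\sqrt{56\alpha_M}+808\,\kappa BC_\pi\alpha_M.\tag{10}$$
This is trivial if $\alpha_M>1/4$. Otherwise, apply Lemma 1 to $g^M$. Let $M'$ use the kernels of $M^\star$ on $A$ and those of $M$ elsewhere, and let $Q'$ be the trajectory law of $\pi$ in $M'$. By Lemma 1(i), $M'$ has $S\le7\alpha_M$. So Lemma 4 gives
$$\mathcal L(M',\pi)-\mathcal L(M^\star,\pi)\le\sigma_\pi\sqrt{56\alpha_M}+532BC_\pi\alpha_M.$$
The laws $Q$ and $Q'$ agree on trajectories that avoid $A$. Using Lemma 1(ii) and Lemma 3,
$$\mathcal L(M,\pi)-\mathcal L(M',\pi)\le BQ'(\text{enter }A)\le2B\big(\mathrm{hit}_\pi(A)+\mathsf H^2(P,Q')\big)\le(164\kappa+112)BC_\pi\alpha_M.$$
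Adding these bounds gives one direction of (10). The other follows by replacing $\ell$ with $B-\ell$, which leaves $\sigma_\pi$ unchanged.

Now work on the event of Lemma 2. Parts (a) and (c) follow from (5) and (10).

For (b), the definition of EDD gives, as in Theorem 1 of Mao and Zhang (2024),
$$\mathcal L(M^\star,\hat p_\lambda)\le\min_p\max_M\big[\mathcal L(M,p)+\lambda(\Lambda(M)-\Lambda(M^\star))\big].$$
Choose $p=\pi$, and apply Lemma 2, (10) and $\lambda N\ge808\kappa BC_\pi$. The right side is at most
$$\mathcal L(M^\star,\pi)+4\lambda\iota+\max_{\alpha\ge0}\big[\sigma_\pi\sqrt{56\alpha}-\lambda N\alpha\big]=\mathcal L(M^\star,\pi)+4\lambda\iota+\frac{14\sigma_\pi^2}{\lambda N}.\qquad∎$$

*Proof of the independent case of Remark 1.* Independence gives $1-\alpha_M=\prod_h(1-\mathbb E^{\mathcal D}g_h)\le e^{-S}$. Hence $S\le\frac43\alpha_M$ when $\alpha_M\le1/4$. Lemma 4 then gives (10) with 102 in place of $808\kappa$, and the rest of the proof is unchanged. ∎

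## D Missing Proofs in Section 6

### D.1 Proof of Theorem 3

**Upper bounds.** Let $\kappa$ be $\sqrt\tau$ or $\tau$, according to the class considered. Run EDD with
$$\lambda=\max\Big\{808\kappa BC/N,\ \sqrt{BLC/(N\log m)}\Big\}.$$
This choice does not depend on $\delta$. Integrating Theorem 2(b) over $\delta$ and using (4) bounds the expected excess loss by $14BLC/(\lambda N)+4\lambda(1+\log m)$. This has the claimed order, and the bound $B$ is trivial.

For the lower bounds, let $k=\lfloor\log_2m\rfloor$. Models are indexed by a uniformly random $\theta\in\{0,1\}^k$, and $\Pi$ contains all policies.

**The variance term.** This is a standard Assouad construction. Put
$$v=\frac L{8B},\qquad r=\frac{kC}{16N},\qquad\eta=\min\big\{\tfrac18,\ \max\{\sqrt{vr},\,r\}\big\}.$$
Then $\eta^2/(v+\eta)\le r$ and $v+\eta\le1/4$.

The initial state is a uniform $j\in[k]$, and the actions are $0$, $1$ and *quit*. The state $s_2$ is either good or bad. It is bad with probability $v$ after action $\theta_j$, with probability $v+\eta$ after action $1-\theta_j$, and with probability $1/4$ after *quit*. From step 2 on there is a single action, which leads to a terminal state. The loss is $B\mathbf 1\{s_2\text{ is bad}\}$.

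The logger plays each of $0$ and $1$ with probability $1/C$ and quits otherwise. It is Markov. Its memory is one, because all probabilities of the bad state lie in $[0,1/4]$. The comparator plays $\theta_j$ and has loss $L/8$. Its density ratio is $C$ at step 1 and at most $4/3$ afterwards.

Two models that differ only in bit $j$ differ at two pairs, each logged with probability $1/(kC)$. At each pair,
$$\mathsf H^2\big(\mathrm{Ber}(v),\mathrm{Ber}(v+\eta)\big)\le\frac{\eta^2}{2v+\eta}+\frac{\eta^2}{2-2v-\eta}\le2r.$$
So their datasets have $\mathsf H^2\le4Nr/(kC)=1/4$, and hence $\mathsf{TV}\le1/2$. On average over $\theta$, any learner fails to play $\theta_j$ with probability at least $1/4$. Therefore
$$\mathfrak R\ge\mathfrak R_{\mathrm{Markov}}\ge\frac{B\eta}4\gtrsim\min\Big\{B,\ \sqrt{\frac{BLCk}N}+\frac{BCk}N\Big\}.\tag{11}$$
This finishes the case $\tau=1$.

**The cycle.** Let $\tau\ge2$ and $T=\tau-1$. Put $\rho=4\sqrt T$ in the Markov case and $\rho=1$ in the general case. Set
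$$n=\max\{kT,\ \lceil4N\rho/C\rceil\}\le\max\{kT,\ 8N\rho/C\}.\tag{12}$$
The states are the sites of $\mathbb Z_n$ and an absorbing state $\perp$. The initial state is uniform on $\mathbb Z_n$. For $j\in[k]$, site $(j-1)T$ is *gate* $j$. The actions at a site $z$ are as follows.

- *Back* leads to $z-1$.
- *Quit* leads to $\perp$.
- Action $b\in\{0,1\}$ leads to $z+1$, unless $z$ is gate $j$ and $b\ne\theta_j$, in which case it leads to $\perp$.

Step $h$ is an *advance* if $a_h\in\{0,1\}$ and $s_{h+1}\ne\perp$. The loss is $B/T$ times the number of steps $h\le T$ that are not advances.

The *forward* action is $\theta_j$ at gate $j$ and $0$ at other sites. The comparator moves forward for $T$ steps and then quits. Its loss is zero.

**The loggers.** With probability $1-2/C$, the logger quits at once. Otherwise it makes $T$ moves, each forward or back, and then quits. At $\perp$, the logger and the comparator both play *quit*. The directions are independent of the initial site.

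- In the Markov case, they are independent fair coins.
- In the general case, the first is a fair coin and the others alternate.

In both cases the position is uniform and independent of the directions. For $h\le T$, each pair $(z,\text{forward})$ therefore has probability $1/(Cn)$ under the logger and $1/n$ under the comparator. The density ratio is $C/2$ at step $T+1$ and $1$ afterwards. So the comparator has coverage coefficient $C$. The logged pair $x_h$ is constant for $h\ge\tau+1$, so the memory is at most $\tau$.

**Many gates are never crossed.** Consider the distinct displacements from the initial site at which a moving logger makes a forward move. There is at most one in the alternating case. For the random walk $(X_t)$ there are at most $2\max_{t\le T}|X_t|$, which has mean at most $4\sqrt T$ by Doob's inequality.

The initial site is uniform, so an episode moves forward from a given gate with probability at most $2\rho/(Cn)$. By (12), each gate is crossed forward in none of the $N$ episodes with probability at least $1/2$. The logged positions and directions do not depend on $\theta$. On this event, $\theta_j$ is therefore uniform given the data and the other bits.

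**An uncrossed gate is costly.** Condition on the data and the other bits, and suppose that gate $j$ is uncrossed. Start the learner's policy $i$ sites behind it, where $0\le i<T$. Let $t\le T$ be the first step at which it plays $0$ or $1$ at this gate, with $t=T+1$ if there is none.

Let $K$ count the steps before $t$ that are not advances. Before step $t$ the net displacement cannot exceed $i$, and at most $K$ moves go back. Thus $(t-1-K)-K\le i$, that is, $K\ge(t-1-i)/2$.

The trajectory up to the action at step $t$ is independent of $\theta_j$. With conditional probability $1/2$, that action leads to $\perp$, and none of the last $T-t+1$ costed steps is an advance. The expected number of non-advances is therefore at least $(T-i)/2$.

The $kT$ starting sites just considered are distinct, since $n\ge kT$. Averaging over $\theta$, the data and the initial site, every algorithm has expected loss at least
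$$\frac kn\cdot\frac12\sum_{i=0}^{T-1}\frac{B(T-i)}{2T}\ \ge\ \frac{BkT}{8n}\ \ge\ \frac B8\min\Big\{1,\ \frac{kCT}{8N\rho}\Big\}.\tag{13}$$
Here $T/\rho$ equals $\sqrt T/4$ in the Markov case and $T$ in the general case, and $T\ge\tau/2$. Taking the larger of (11) and (13) completes the proof. ∎

### D.2 Proof of Theorem 4

By (3), we can choose a finitely supported $\nu$ with
$$\mathbb E_\nu\mathrm{hit}_{\mathcal D}(g)\le\frac k{2N},\qquad\mathbb E_\nu\mathrm{hit}_{\bar\pi}(g)\ge\frac25\Psi(k/N).$$

**Construction.** Extend states to $(s,j,g,f)$ and actions to $(a,b)$, where $f,b\in\{0,1\}$. The index $j\sim\mathrm{Unif}[k]$ and the marking $g\sim\nu$ are drawn independently at the start and never change. The flag $f$ starts at $0$.

For $\theta\in\{0,1\}^k$, model $M_\theta$ moves $s$ by the original kernels. Independently, step $h$ is marked with probability $g_h(s,a)$. If it is marked and $b\ne\theta_j$, the flag becomes $1$ and stays there. The loss is $B$ times the final flag.

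The policy $\pi_\theta$ chooses $a$ by $\bar\pi$ and always plays $b=\theta_j$. Let $\Pi$ consist of these policies. Then
$$\mathcal L(M_\theta,\pi_{\theta'})=B\cdot\frac{|\{j:\theta_j\ne\theta_j'\}|}k\cdot\mathbb E_\nu\mathrm{hit}_{\bar\pi}(g).$$
The new logger draws $(j,g)$ and one fair bit $b$ for the whole episode. It runs the original logger on the $(s,a)$ components and carries the flag along.

**Part (i).** The policy $\pi_\theta$ has zero loss in $M_\theta$. A marking $g'$ of the new problem induces, for each $(j,g)$, the original marking
$$g''_h(s,a)=g'_h\big((s,j,g,0),(a,\theta_j)\big).$$
The policy $\pi_\theta$ hits $g'$ with probability $\mathbb E_{j,g}\mathrm{hit}_{\bar\pi}(g'')$. The new logger has $b=\theta_j$ with probability $1/2$, so it hits $g'$ with probability at least $\frac12\mathbb E_{j,g}\mathrm{hit}_{\mathcal D}(g'')$. Both relations are preserved when $g'$ is random. Hence the new coefficient at $\epsilon$ is at most $\Psi(2\epsilon)\le2\Psi(\epsilon)$.

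**Part (ii).** Suppose that $\theta$ and $\theta'$ differ only in bit $j$. Their datasets can be coupled to agree unless an episode with index $j$ contains a marked step. This has probability at most $N\cdot\frac1k\cdot\frac k{2N}=\frac12$. Under a uniform $\theta$, any algorithm therefore gets each bit wrong with probability at least $1/4$. Its average loss is at least
$$\frac B4\cdot\frac25\Psi(k/N)=\frac B{10}\Psi(k/N).\qquad∎$$
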